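\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Cm}{\mathcal{C}}
\newcommand{\Dm}{\mathcal{D}}
\newcommand{\Fm}{\mathcal{F}}
\newcommand{\Gm}{\mathcal{G}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\SH}{\mathcal{S}_{\mathcal{H}}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\Kinf}{\mathcal{K}_\infty}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ball}{\mathbb{B}}
\newcommand{\Tb}{\overline{T}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rge}{rge}

\title{\LARGE \textbf{A Short Stability Proof for Model-Based Event-Triggered Hybrid Controllers with Finite-Time Convergent Observers}}
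\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Zhu, Casau and Silvestre on hybrid controllers fed by an event-triggered, finite-time convergent sensor. The theorem assumes a globally stabilizing nominal controller, a closed loop that meets the hybrid basic conditions and viability conditions, and an invariant set of exact estimates that is reached in bounded time from nearby states and on which solutions flow persistently. It concludes that the target set is uniformly locally asymptotically stable. Our proof obtains stability, boundedness and uniform attractivity together from one subsequence argument. It quotes only the continuation and sequential compactness properties of hybrid solutions, and no stability theorem. It also shows that two hypotheses, a Lipschitz condition and the uniformity of the persistent flow time, can be omitted.
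\end{abstract}

\section{Introduction}
\subsection{Background}
In model-based event-triggered control, the controller runs on a model of the plant, and the sensor resets that model only when a triggering condition holds (cf.~\cite{Lunze2010}). Zhu, Casau and Silvestre~\cite{Zhu2024} combine this scheme with hybrid controllers and with observers whose estimates become exact in finite time. Their main result, \cite[Theorem~1]{Zhu2024}, gives four assumptions under which a controller designed for state feedback remains locally stabilizing in this architecture. An earlier local separation principle for hybrid feedback is due to Teel~\cite{Teel2010}.

\subsection{Motivations}
The reason for the result is simple: once the state is in the set $\A_s$ of exact estimates, the closed loop behaves like the nominal one and approaches the target set $\A\subset\A_s$. The proof in~\cite{Zhu2024} takes considerably more work. After four lemmas, it establishes invariance, boundedness and uniform attractivity in turn. This involves a Lipschitz estimate of distances, a bound on reachable sets, and a quantitative comparison of the jump counters of two systems. Stability is then imported from~\cite[Proposition~7.5]{Goebel2012}, and the uniformity theorem~\cite[Theorem~7.12]{Goebel2012} is applied twice, to the nominal system and to the closed loop.

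The closest general results are the reduction theorems, which go back to Seibert (cf.~\cite{Seibert1995}) and have hybrid versions in~\cite[Corollary~7.24]{Goebel2012} and~\cite{Sassano2016,Maggiore2019}. To yield asymptotic stability, they require $\A_s$ to be stable, at least locally near $\A$. That is not a hypothesis here and would need its own proof, as would the properties of $\A$ relative to $\A_s$. We look instead for a direct argument.

\subsection{Challenges and approaches}
The difficulty is to pass from the convergence of each solution to an estimate for all of them. A standard argument does this for a set already known to be stable (cf.~\cite{Goebel2006} and~\cite[Chapter~7]{Goebel2012}). From a sequence of solutions one extracts a limit solution. The limit comes close to the set, hence so do the terms of the sequence, and stability keeps them there.

Our observation is that, with a finite-time sensor, this argument can be run before $\A$ is known to be stable. After the settling time, the terms of the sequence lie \emph{exactly} in $\A_s$, so stability of the \emph{nominal} system keeps them near $\A$. The same subsequence then proves stability of $\A$ as well. No convergence rate passes between the two systems, so their jump counters need not be compared.

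From~\cite{Zhu2024} we keep the idea of viewing a solution in $\A_s$ as a nominal solution with extra jumps, expressed there through the $j$-reparametrizations of~\cite{Bernard2020}. We prove what we need of it.

\subsection{Contributions}
This paper: 1) proves \cite[Theorem~1]{Zhu2024} under its original assumptions and with the same basin estimate, using none of the lemmas of~\cite{Zhu2024} and no stability, uniformity or reduction theorem; 2) shows that, if the other assumptions are kept, the conclusion holds without the Lipschitz condition and without uniformity of the persistent flow time. In the absence of this uniformity, \cite[Corollary~2]{Zhu2024} gives attractivity only.

\section{Preliminaries \& Notation}
We write $|v|_{\A}$ for the Euclidean distance from $v$ to a set $\A$, and $\ball$ for the closed unit ball. The class $\Kinf$ consists of the continuous, strictly increasing, unbounded functions on $[0,\infty)$ that vanish at zero. A function $\beta:[0,\infty)^2\to[0,\infty)$ is in $\KL$ if $\beta(r,s)$ is nondecreasing in $r$, nonincreasing in $s$, and tends to zero both as $r\searrow0$ and as $s\to\infty$.

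We use the framework of~\cite{Goebel2012}. A solution $\phi$ to a hybrid system $\Hm=(\Cm,\Fm,\Dm,\Gm)$ is indexed by ordinary time $t$ and jump count $j$. On each flow interval it is locally absolutely continuous, lies in $\Cm$ at interior times, and satisfies $\dot\phi\in\Fm(\phi)$ almost everywhere. Each jump leads from a point $\xi\in\Dm$ to a point of $\Gm(\xi)$. A solution is \emph{complete} if $t+j$ is unbounded on its domain. Every solution extends to a maximal one, and $\SH(\X)$ is the set of maximal solutions that start in $\X$. The \emph{tail} of a complete solution $\phi$ from $(s,k)\in\dom\phi$ is the complete solution $(t,j)\mapsto\phi(t+s,j+k)$.

The \emph{hybrid basic conditions} require that $\Cm$ and $\Dm$ be closed, that $\Fm$ and $\Gm$ be outer semicontinuous, locally bounded and nonempty-valued on $\Cm$ and $\Dm$ respectively, and that $\Fm$ be convex-valued on $\Cm$. The \emph{viability conditions} require that $\Gm(\Dm)\subset\Cm\cup\Dm$, and that each point of $\Cm\setminus\Dm$ have a neighborhood $\mathcal U$ such that $\Fm(\xi)$ meets the tangent cone to $\Cm$ at $\xi$ for all $\xi\in\Cm\cap\mathcal U$.

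\begin{definition}[{cf.~\cite[Definition~1]{Zhu2024} and~\cite{Li2019}}]\label{def:stab}
For a hybrid system $\Hm$, a nonempty closed set $\A$ is:
\begin{itemize}
\item \emph{stable} if for each $\varepsilon>0$ there is $\delta>0$ such that solutions from $\A+\delta\ball$ remain in $\A+\varepsilon\ball$;
\item \emph{globally asymptotically stable} if it is stable and all maximal solutions are complete and converge to $\A$;
\item \emph{uniformly locally asymptotically stable, with basin of attraction containing} $\X=\A+\mu\ball$, if all $\phi\in\SH(\X)$ are complete, satisfy $|\phi(t,j)|_{\A}\le\alpha(|\phi(0,0)|_{\A})$ for a common $\alpha\in\Kinf$, and satisfy $|\phi(t,j)|_{\A}\to0$ as $t+j\to\infty$, uniformly in $\phi$;
\item \emph{strongly forward pre-invariant} if solutions from $\A$ remain in $\A$;
\item \emph{finite-time attractive from a set $\X$}, with settling-time function $T$, if each $\phi\in\SH(\X)$ satisfies $\sup_{\dom\phi}(t+j)\ge T(\phi(0,0))$ and $|\phi(t,j)|_{\A}\to0$ as $t+j\nearrow T(\phi(0,0))$.
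\end{itemize}
\end{definition}

If the settling time is zero, or if a jump intervenes, $t+j$ cannot increase to it within $\dom\phi$. The last condition then means that $\phi$ is in $\A$ at the first hybrid time with $t+j\ge T(\phi(0,0))$, which is how it is used in~\cite{Zhu2024}.

The following two textbook facts are the only results on hybrid systems that our proofs quote.

\begin{proposition}[{Continuation, \cite[Proposition~6.10]{Goebel2012}}]\label{prop:cont}
Under the hybrid basic conditions and the viability conditions, a maximal solution $\phi$ that is not complete has a last flow interval $[a,b)\times\{J\}$, with $a<b<\infty$, and $|\phi(t,J)|\to\infty$ as $t\nearrow b$.
\end{proposition}

\begin{proposition}[{Sequential compactness, \cite[Theorem~6.1, Definition~6.2, Theorem~6.8]{Goebel2012}}]\label{prop:comp}
Let $\Hm$ satisfy the hybrid basic conditions, let $\X$ be compact, and let all solutions in $\SH(\X)$ be complete. For each sequence in $\SH(\X)$ there are a subsequence $\phi_i$ and a solution $\phi\in\SH(\X)$ such that $\phi_i(0,0)\to\phi(0,0)$ and:
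\begin{itemize}
\item[(a)] for each $(s,k)\in\dom\phi$ there are $(s_i,k)\in\dom\phi_i$, for large $i$, with $s_i\to s$ and $\phi_i(s_i,k)\to\phi(s,k)$;
\item[(b)] for each bounded sequence $(t_i,j_i)\in\dom\phi_i$, the sequence $\phi_i(t_i,j_i)$ is bounded and its cluster points lie in $\rge\phi$.
\end{itemize}
\end{proposition}

Items (a) and (b) express graphical convergence and local eventual boundedness. The alternative allowed in~\cite[Definition~6.2]{Goebel2012}, a limit solution that escapes in finite time, is excluded by the hypothesis on $\X$. The limit is complete because, for each $m\ge0$, every $\dom\phi_i$ has a point with $m\le t+j\le m+1$.

\section{Problem Setup}
We recall the setting of~\cite{Zhu2024}. A plant $\dot x=f(x,u)$ and a hybrid controller $(\Cm_c,\Fm_c,\Dm_c,\Gm_c)$, with state $x_c$ and feedback law $\kappa$, form the nominal system
\begin{equation}\label{eq:H0}
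\Hm_0:\quad\left\{
\begin{aligned}
&\dot x=f(x,\kappa(x_c,x)), &&\dot x_c\in\Fm_c(x_c,x), &\qquad&(x_c,x)\in\Cm_c,\\
&x^+=x, &&x_c^+\in\Gm_c(x_c,x), &&(x_c,x)\in\Dm_c.
\end{aligned}\right.
\end{equation}

In the event-triggered implementation, only $h(x)$ is measured. An observer with state $x_o$ and output map $h_o$ resets the state $x_s$ of a model of the plant, and the controller reads $x_s$ in place of $x$. The closed loop $\Hm=(\Cm,\Fm,\Dm,\Gm)$ has state $\xi=(x,x_c,x_s,x_o)$ in a state space $\Xi$. With $u=\kappa(x_c,x_s)$, it flows by
\begin{equation}\label{eq:flow}
\dot x=f(x,u),\qquad \dot x_c\in\Fm_c(x_c,x_s),\qquad \dot x_s=f(x_s,u),\qquad \dot x_o\in\Fm_o(x_o,h(x),u)
\end{equation}
on the set
\[
\Cm=\{\xi\in\Xi:\ (x_c,x_s)\in\Cm_c,\ (x_s,u,h_o(x_o,h(x)))\in\Cm_s,\ (x_o,h(x),u)\in\Cm_o\},
\]
where $\Cm_s$ and $\Cm_o$ are the flow sets of the model and of the observer. Its jumps are of two kinds, each allowed on its own part of $\Dm$:
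\begin{align*}
&\text{controller jumps:} &&\xi^+\in(x,\Gm_c(x_c,x_s),x_s,x_o) &&\text{if }(x_c,x_s)\in\Dm_c,\\
&\text{sensor jumps:} &&\xi^+\in(x,x_c,\Gm_{so}(\xi)) &&\text{if }\xi\in\Dm_{so}.
\end{align*}

\begin{assumption}\label{ass:nom}
A nonempty compact set $\A_0$ is globally asymptotically stable for $\Hm_0$.
\end{assumption}

\begin{assumption}\label{ass:reg}
The closed loop $\Hm$ meets the hybrid basic conditions and the viability conditions.
\end{assumption}

The corresponding assumption in~\cite{Zhu2024} has a further clause, which we do not need (see Remark~\ref{rem:escape}).

Exact estimates are described by a set-valued map $\Pi$ from plant states to observer states, which is nonempty-valued, outer semicontinuous, locally bounded, and Lipschitz in the Hausdorff distance. The set of exact estimates and the target set are
\[
\A_s:=\{\xi\in\Xi:\ x=x_s,\ x_o\in\Pi(x)\},\qquad
\A:=\{\xi\in\A_s:\ (x,x_c)\in\A_0\}.
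\]
The state space $\Xi$ may be the whole Euclidean space or any closed subset of it for which $\A$ is nonempty.

\section{Main Results}
We first describe individual solutions, before and after the sensor settles, and then prove the theorem by one application of Proposition~\ref{prop:comp}. Put
\[
z(\xi):=(x_s,x_c),\qquad V(\xi):=|\xi|_{\A_s}+|z(\xi)|_{\A_0}.
\]
The choice of $x_s$ rather than $x$ matters. Comparing~\eqref{eq:flow} with~\eqref{eq:H0} shows that $z$ maps \emph{every} flow of $\Hm$ to a flow of $\Hm_0$, whether or not the estimates are exact. Likewise, it maps controller jumps to jumps of $\Hm_0$.

\begin{lemma}\label{lem:V}
Under Assumption~\ref{ass:nom}, the continuous function $V$ has bounded sublevel sets and vanishes exactly on $\A$. Hence $\A$ is compact, and $V(\xi_i)\to0$ implies $|\xi_i|_{\A}\to0$.
\end{lemma}
\begin{IEEEproof}
The set $\A_s$ is closed because $\Pi$ has closed graph, and $z=(x,x_c)$ on $\A_s$. Thus $V^{-1}(0)=\A$. If $V(\xi)\le c$, then $\xi$ is within distance $c$ of a point $\xi'\in\A_s$, and $|z(\xi')|_{\A_0}\le2c$. This bounds $x'=x_s'$ and $x_c'$, and then $x_o'\in\Pi(x')$ by local boundedness. Finally, a sequence with $V(\xi_i)\to0$ is bounded and clusters only at zeros of $V$.
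\end{IEEEproof}

The next hypothesis of~\cite{Zhu2024} concerns the sensor.

\begin{assumption}\label{ass:sensor}
The set $\A_s$ is strongly forward pre-invariant for $\Hm$. For some $\mu>0$ and $\ell>\sup_{\xi\in\A+\mu\ball}|\xi|$, it is finite-time attractive from $(\A_s+\mu\ball)\cap\ell\ball$, with a settling-time function $T$ that is bounded on this set.
\end{assumption}

From now on, let $\X:=\A+\mu\ball$. This compact set lies in $(\A_s+\mu\ball)\cap\ell\ball$, so $\Tb:=\sup T(\X)$ is finite.

\begin{lemma}\label{lem:settle}
Under Assumptions~\ref{ass:nom}--\ref{ass:sensor}, each $\phi\in\SH(\X)$ is complete, and $\phi(t,j)\in\A_s$ whenever $t+j>\Tb$.
\end{lemma}
\begin{IEEEproof}
Let $T_0:=T(\phi(0,0))\le\Tb$. If $(t,j)\in\dom\phi$ and $t+j>T_0$, then $\phi$ has reached the closed set $\A_s$ by time $(t,j)$, so $\phi(t,j)\in\A_s$ by pre-invariance.

Suppose that $\phi$ is not complete, and take $[a,b)\times\{J\}$ from Proposition~\ref{prop:cont}. Then $b+J\ge T_0$, and $|\phi(t,J)|_{\A_s}\to0$ as $t\nearrow b$: by the previous paragraph if $b+J>T_0$, and by Definition~\ref{def:stab} if $b+J=T_0$. Moreover, $z(\phi(\cdot,J))$ is a flow of $\Hm_0$ of finite duration. By Assumption~\ref{ass:nom} it extends to a complete solution, so it is bounded. Hence $V(\phi(t,J))$ stays bounded while $|\phi(t,J)|\to\infty$, contrary to Lemma~\ref{lem:V}.
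\end{IEEEproof}

\begin{remark}\label{rem:escape}
In~\cite{Zhu2024}, completeness is inferred from the further clause that $\Cm$ is compact, or $\Fm$ has linear growth, or $\Fm$ is single-valued and locally Lipschitz. Local Lipschitz continuity alone does not prevent finite escape, as $\dot x=x^2$ shows. Lemma~\ref{lem:settle} covers all three cases without using the clause.
\end{remark}

The last hypothesis, called a uniform semiglobal persistent flow time in~\cite{Zhu2024}, prevents sensor jumps from stopping ordinary time.

\begin{assumption}\label{ass:flow}
For each $r\ge0$ there are $\tau>0$ and $N\in\mathbb N$ such that $j\le t/\tau+N$ on the domain of every solution to $\Hm$ from $\A_s\cap r\ball$.
\end{assumption}

\begin{lemma}\label{lem:inside}
Under Assumptions~\ref{ass:nom}--\ref{ass:flow}, the complete solutions $\psi$ to $\Hm$ from $\A_s$ have the following properties:
\begin{itemize}
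\item[(i)] $V(\psi(t,j))\to0$ as $t+j\to\infty$;
\item[(ii)] for each $\varepsilon>0$ there is $\delta>0$, independent of $\psi$, such that $V(\psi(0,0))\le\delta$ implies $V\le\varepsilon$ on $\rge\psi$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
The solution $\psi$ stays in $\A_s$, where $V=|z|_{\A_0}$ and $z=(x,x_c)$. In particular, sensor jumps do not change $z(\psi)$. By Assumption~\ref{ass:flow}, $t$ is unbounded on $\dom\psi$, so each bounded interval of ordinary time contains finitely many jumps. Delete the sensor jumps from $z(\psi)$ and renumber the others. What remains consists of flows and jumps of $\Hm_0$. The flow constraint also holds where two flow intervals are joined, since $\psi$ lies in the closed set $\Cm$ at their endpoints. We obtain a complete solution to $\Hm_0$ that starts at $z(\psi(0,0))$ and takes the same values as $z(\psi)$ at each ordinary time. Now (i) is attractivity of $\A_0$, and (ii) is its stability.
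\end{IEEEproof}

\begin{theorem}[{\cite[Theorem~1]{Zhu2024}}]\label{thm:main}
Under Assumptions~\ref{ass:nom}--\ref{ass:flow}, the set $\A$ is uniformly locally asymptotically stable for $\Hm$, and its basin of attraction contains $\X=\A+\mu\ball$. More precisely, there is $\beta\in\KL$ such that each $\phi\in\SH(\X)$ is complete and satisfies
\begin{equation}\label{eq:KL}
|\phi(t,j)|_{\A}\le\beta(|\phi(0,0)|_{\A},\,t+j)\qquad\forall(t,j)\in\dom\phi.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Completeness is part of Lemma~\ref{lem:settle}. With $\sup\emptyset=0$, the function
\begin{equation}\label{eq:beta}
\beta(r,s):=\sup\{|\phi(t,j)|_{\A}:\ \phi\in\SH(\X),\ |\phi(0,0)|_{\A}\le r,\ (t,j)\in\dom\phi,\ t+j\ge s\}
\end{equation}
satisfies~\eqref{eq:KL} and has the required monotonicity. Suppose that $\beta\notin\KL$. Then $\beta$ takes an infinite value or one of its two limits fails. So there are $\varepsilon_0>0$ and points $p_i=\phi_i(t_i,j_i)$, with $\phi_i\in\SH(\X)$ and $|p_i|_{\A}\ge\varepsilon_0$, such that
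\begin{equation}\label{eq:bad}
|p_i|_{\A}\to\infty,\qquad\text{or}\qquad |\phi_i(0,0)|_{\A}\to0,\qquad\text{or}\qquad t_i+j_i\to\infty.
\end{equation}
Pass to a subsequence along which $t_i+j_i$ is bounded or tends to infinity, and along which $\phi_i$ has a limit $\phi\in\SH(\X)$ as in Proposition~\ref{prop:comp}.

\emph{Case 1: $t_i+j_i$ is bounded.} By Proposition~\ref{prop:comp}(b), the $p_i$ are bounded and cluster only in $\rge\phi$. Only the middle alternative of~\eqref{eq:bad} is then possible, so $\phi(0,0)\in\A$. Since $V(\phi(0,0))=0$, Lemma~\ref{lem:inside}(ii) applies to $\phi$ for every $\varepsilon$ and gives $\rge\phi\subset\A$. Hence $|p_i|_{\A}\to0$, a contradiction.

\emph{Case 2: $t_i+j_i\to\infty$.} Given $\varepsilon>0$, take $\delta$ from Lemma~\ref{lem:inside}(ii). By Lemma~\ref{lem:settle}, and Lemma~\ref{lem:inside}(i) applied to a tail of $\phi$, some $(s,k)\in\dom\phi$ has $s+k>\Tb$ and $V(\phi(s,k))<\delta$. By Proposition~\ref{prop:comp}(a), for large $i$,
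\[
\Tb<s_i+k\le t_i+j_i\qquad\text{and}\qquad V(\phi_i(s_i,k))<\delta.
\]
Lemma~\ref{lem:settle} places $\phi_i(s_i,k)$ in $\A_s$. Thus Lemma~\ref{lem:inside}(ii) applies to the tail of $\phi_i$ from $(s_i,k)$ and gives $V(p_i)\le\varepsilon$. Hence $V(p_i)\to0$, and $|p_i|_{\A}\to0$ by Lemma~\ref{lem:V}, again a contradiction.

Therefore $\beta\in\KL$. The bound $\beta(\mu,t+j)$ gives uniform convergence, and the function $\alpha(r):=r+\int_1^2\beta(r\sigma,0)\,d\sigma$, which dominates $\beta(r,0)$, is the $\Kinf$ bound required in Definition~\ref{def:stab}.
\end{IEEEproof}

\begin{remark}
Some authors ask for uniformity on every compact subset of the basin of attraction (cf.~\cite{Sassano2016}). The same proof gives~\eqref{eq:KL} on any compact set from which all maximal solutions are complete and converge to $\A$. Indeed, the limit $\phi$ then reaches the interior of $\X$ at some time $(s',k')$. For large $i$, the $\phi_i$ reach $\X$ with $t+j\le s'+k'+1$, and Case~2 applies with $\Tb+s'+k'+1$ in place of $\Tb$.
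\end{remark}

The proof uses less than was assumed.

\begin{corollary}\label{cor:weak}
Let Assumptions~\ref{ass:nom}--\ref{ass:sensor} hold, with $\Pi$ not necessarily Lipschitz, and let $t$ be unbounded on the domain of each complete solution to $\Hm$ from $\A_s$. Then the conclusion of Theorem~\ref{thm:main} holds. If, in addition, Assumption~\ref{ass:sensor} holds for every $\mu>0$, then all maximal solutions are complete and satisfy~\eqref{eq:KL} with a common $\beta\in\KL$.
\end{corollary}
\begin{IEEEproof}
The Lipschitz property was never used. Assumption~\ref{ass:flow} was used only in Lemma~\ref{lem:inside}, to make $t$ unbounded. For the global statement, take the supremum in~\eqref{eq:beta} over all maximal solutions. For each $\mu$, the resulting function agrees on $r\le\mu$ with the $\KL$ function obtained for $\A+\mu\ball$, so it is in $\KL$.
\end{IEEEproof}

\section{Application}
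The attitude control example of~\cite[Section~V-B]{Zhu2024} combines a synergistic controller with a finite-time velocity observer. Its authors verify Assumptions~\ref{ass:nom}--\ref{ass:sensor} for every $\mu>0$, together with a bound $j\le t/\tau+N$ whose constants may depend on the solution. They conclude global attractivity, and note that robustness does not follow directly from it.

Granting their verification, which we do not repeat, Corollary~\ref{cor:weak} applies. The target set of that example is then globally asymptotically stable, with a global $\KL$ bound. This is the property from which \cite[Corollary~4]{Zhu2024} derives robustness to small perturbations.

\section{Conclusion}
Under Assumptions~\ref{ass:nom}--\ref{ass:flow}, the stability theorem of Zhu, Casau and Silvestre follows from the behavior of individual solutions and one convergent subsequence. The argument needs no regularity of the nominal system beyond what the closed loop supplies. It has two limitations: it gives no explicit decay rate, and it relies on exact entry into $\A_s$. For observers that converge only asymptotically, the reduction theorems of~\cite{Sassano2016,Maggiore2019} remain the natural tool.

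\begin{thebibliography}{10}

\bibitem{Lunze2010}
J.~Lunze and D.~Lehmann, ``A state-feedback approach to event-based control,'' \emph{Automatica}, vol.~46, no.~1, pp.~211--215, 2010.

\bibitem{Zhu2024}
X.~Zhu, P.~Casau, and C.~Silvestre, ``Model-based event-triggered implementation of hybrid controllers using finite-time convergent observers,'' arXiv:2411.09307, 2024.

\bibitem{Teel2010}
A.~R. Teel, ``Observer-based hybrid feedback: A local separation principle,'' in \emph{Proc. American Control Conference}, 2010.

\bibitem{Goebel2012}
R.~Goebel, R.~G. Sanfelice, and A.~R. Teel, \emph{Hybrid Dynamical Systems: Modeling, Stability, and Robustness}. Princeton University Press, 2012.

\bibitem{Seibert1995}
P.~Seibert and J.~S. Florio, ``On the reduction to a subspace of stability properties of systems in metric spaces,'' \emph{Annali di Matematica Pura ed Applicata}, vol.~169, pp.~291--320, 1995.

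\bibitem{Sassano2016}
M.~Sassano and L.~Zaccarian, ``Hierarchical stability of nonlinear hybrid systems,'' arXiv:1601.01271, 2016.

\bibitem{Maggiore2019}
M.~Maggiore, M.~Sassano, and L.~Zaccarian, ``Reduction theorems for hybrid dynamical systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~64, 2019; arXiv:1712.03450.

\bibitem{Goebel2006}
R.~Goebel and A.~R. Teel, ``Solutions to hybrid inclusions via set and graphical convergence with stability theory applications,'' \emph{Automatica}, vol.~42, no.~4, pp.~573--587, 2006.

\bibitem{Bernard2020}
P.~Bernard and R.~G. Sanfelice, ``Hybrid dynamical systems with hybrid inputs: Definition of solutions and applications to interconnections,'' \emph{International Journal of Robust and Nonlinear Control}, vol.~30, 2020.

\bibitem{Li2019}
Y.~Li and R.~G. Sanfelice, ``Finite time stability of sets for hybrid dynamical systems,'' \emph{Automatica}, vol.~100, pp.~200--211, 2019.

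\end{thebibliography}

\end{document}
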